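# A Dimension-Free Theory of Task-Driven Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-driven *Data Quality Management* (DQM) keeps the training subset whose model scores best on a validation set. Existing theory gives this practice little support: there are exponentially many subsets, and the general guarantees require a validation set that grows with the subset or with the model. In this paper, we show that such growth is unnecessary for regularized convex learners and for gradient methods. Specifically, the models trained on *all* size-$k$ subsets of $n$ arbitrary data points form a set of Gaussian width at most $R\sqrt{2\ln(n/k)}$ in every dimension, where $R$ is the constant from the learner's classical stability analysis. Hence, for every $K$-Lipschitz score, $O(K^2R^2\ln(n/k)/\varepsilon^2)$ validation points suffice to select an $\varepsilon$-optimal subset. We prove a matching lower bound, and we show that stability alone is not enough: an equally stable learner can need order $k$ times as many points. Furthermore, for regularized convex learners and fixed $k/n$, the search can be confined to a constant-size portion of the data and its outcome transferred to the full dataset. None of these results assumes submodularity.

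## 1 Introduction

Training sets often contain redundant, mislabeled or poisoned examples, and removing them can improve the learned model. Task-driven DQM treats this as an optimization problem: find the $k$ points on which the learner performs best.

Wang, Zeng, Jin and Jia [1] showed that ranking points by Shapley value can return the worst solution to this problem. Their alternative, DataSifter, optimizes over subsets directly, and they observed that it is optimal given exact test performance and unlimited computation. Their experiments succeed with far less. They score subsets on 300 validation points, and they select among 10,000 points after evaluating subsets of only 1,000. They give no guarantee for either shortcut. Later theory is discouraging: Inane et al. [2] recently proved that accurate selection can require a validation set larger than the training set itself.

Our goal is to justify both shortcuts by guarantees that are (1) *size-free*, requiring no more validation data as the dataset grows with $k/n$ fixed; (2) *dimension-free*, independent of the number of parameters; and (3) *shape-free*, assuming no submodularity, monotonicity or convexity of the utility.

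In this paper, we first prove a geometric theorem. Retraining on every subset produces a set of models that is, up to a constant factor, no wider than a set of $n/k$ orthogonal vectors. It follows that one small validation set is accurate for all subsets simultaneously, so that even exhaustive search cannot overfit it. This holds for regularized convex risk minimization, gradient descent and stochastic gradient descent (SGD). We then show that the resulting validation size is optimal and that the conclusion fails for general stable learners. Finally, we give an algorithm for regularized convex learners that finds a near-optimal subset with a number of training runs independent of the dataset size and the dimension.

## 2 Related Work

Table 1 compares our validation bound with the standard alternatives.

| Method | Scope | Validation points for error $\varepsilon$ |
|---|---|---|
| Union bound (see [2]) | any learner | $k\ln(en/k)/\varepsilon^2$ |
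| Covering a parameter ball | $d$ parameters, Lipschitz score | $\tilde O(d/\varepsilon^2)$ |
| Linear classes [3] | score depends on one inner product | $K^2R^2/\varepsilon^2$ |
| **This paper** | regularized convex or gradient learner, any Lipschitz score | $K^2R^2\ln(n/k)/\varepsilon^2$ |

*Table 1: Sufficient validation sizes, up to constants.*

**Data Selection.** Valuation methods rank points by individual scores [4], and their limits for selection are studied in [1, 5]. Inane et al. [2] construct classification problems in which a good subset exists, yet every selector with $m$ validation points has excess risk $\Omega(n/(n+m))$. Our results identify broad classes of learners and scores for which this obstruction disappears. Bao et al. [6] bound validation overfitting for particular bilevel algorithms, with bounds that grow with the length of the search. Ours hold for every search procedure.

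**Stability and Uniform Convergence.** The learners we study are known to be stable [7, 8]. Stability controls one training run on random data, whereas we must control all subsets of an arbitrary dataset. Passing to the whole parameter ball does not help, since uniform convergence there needs $\Omega(d)$ samples even for convex scores [9]. For generalized linear losses, our width bound is easy, because each point's gradient has a fixed direction. The difficulty in general is that these directions move with the model. The closest geometric result we know is by Park et al. [10], who cover the iterates of contractive SGD by enumerating short index sequences. Their covers are dimension-free but grow with $n$.

**Proof Techniques.** Bounding a Gaussian quantity through disjoint translates is familiar from the proof of the dual Sudakov inequality [11], and monotone shifts of Gaussian measure are treated in [12]. Our contribution is to apply such shifts to the normal cones of the set of retrained models, once per data point. Our transfer theorem is in the spirit of sampling results for dense constraint satisfaction [13]. Its proof uses symmetrization for data-dependent classes, as in [14], and its reweighting objective is a pointwise version of the excess-loss objective of DoReMi [15].

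## 3 Formalism and Algorithmic Framework

The dataset $\mathcal D=\{1,\dots,n\}$ is arbitrary. A learner maps each nonempty $S\subseteq\mathcal D$ to a model $\theta(S)\in\mathbb R^d$. A *score* $u(\theta,z)\in[0,1]$ measures performance on a test point $z$. We assume only that it is $K$-Lipschitz in $\theta$ for the Euclidean norm. Given an unknown test distribution $P$ and independent validation points $z_1,\dots,z_m\sim P$, the *utility* and *validation utility* are

$$U(S)=\mathbb E_{z\sim P}\,u(\theta(S),z),\qquad \hat U(S)=\frac1m\sum_{j=1}^m u(\theta(S),z_j).$$

A *heuristic* knows the dataset, learner and score, sees the validation points, and returns a set $S$ of size $k$. Its *regret* is $\max_{|S'|=k}U(S')-U(S)$.

We also allow training with a probability vector $w$ of weights. Let

$$\mathcal W_k=\Big\{w\in\mathbb R^n:\ 0\le w_i\le \tfrac1k,\ \sum_i w_i=1\Big\}.$$

We identify a set of size at least $k$ with its uniform distribution, which lies in $\mathcal W_k$.

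**Definition 1 (Regularized convex learner).** Each point $i$ has a convex $G$-Lipschitz loss $\ell_i:\mathbb R^d\to\mathbb R$. The regularizer $r:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed, proper and $\lambda$-strongly convex. The model $\theta(w)$ minimizes $f_w=\sum_iw_i\ell_i+r$. The learner's *sensitivity* is $R=G/\lambda$.

**Definition 2 (Iterative learner).** From a fixed $\theta_0$, the learner computes

$$\theta_t(w)=\sum_i w_i\,\Phi_{t,i}(\theta_{t-1}(w)),\qquad t=1,\dots,T,$$

and returns $\theta(w)=\theta_T(w)$. Each map $\Phi_{t,i}$ is $\Lambda_t$-Lipschitz, and $\|\Phi_{t,i}(\theta)-\Phi_{t,j}(\theta)\|\le D_t$ for all $i,j,\theta$, where $\Lambda_t,D_t>0$. Put $\rho_t=D_t\prod_{t'>t}\Lambda_{t'}$. The learner's *sensitivity* is $R=6\sum_t\rho_t$.

Gradient descent is the case $\Phi_{t,i}(\theta)=\theta-\eta_t\nabla\ell_i(\theta)$. The *stochastic version* of an iterative learner replaces each weighted sum by an average over $B$ fresh independent draws from $w$. For this version, $U$ and $\hat U$ include an expectation over the draws.

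For regularized convex learners, we also study the following algorithm. Write $\alpha=k/n$ and fix a portion size $s$.

**Learning Phase.** Draw $i_1,\dots,i_s$ independently and uniformly from $\mathcal D$. For each $J\subseteq[s]$ of size $k'=\lceil\alpha s\rceil$, train a model $\theta_J$ on $(i_j)_{j\in J}$. Let $\hat\theta$ be one with the highest validation score.

**Selection Phase.** Seek weights on the full dataset for which $\hat\theta$ is nearly optimal, by minimizing the convex function

$$\Gamma(w)=f_w(\hat\theta)-\min_\theta f_w(\theta),\qquad w\in\mathcal W_k.$$

Run $s$ steps of entropic mirror descent from uniform weights, and let $\bar w$ be the average iterate. Each step needs one weighted training run. Then apply pivotal rounding [16] to $k\bar w$. While two coordinates are fractional, move them by opposite amounts until one reaches $0$ or $1$, choosing the direction at random so that the move has mean zero. Return the $k$ points whose coordinates end at $1$.

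## 4 Worst-Case Analysis

This section states our results. All proofs are in the Appendix.

**Definition 3 (Gaussian width).** The width of a bounded set $\Theta\subset\mathbb R^d$ is $\operatorname{width}(\Theta)=\mathbb E\sup_{\theta\in\Theta}\langle\xi,\theta\rangle$, where $\xi\sim N(0,I_d)$.

**Theorem 1.** *Every regularized convex or iterative learner with sensitivity $R$ satisfies*

$$\operatorname{width}\{\theta(w):w\in\mathcal W_k\}\le R\sqrt{2\ln(n/k)}.$$

By comparison, a ball of radius $R$ has width about $R\sqrt d$, and counting subsets gives only $R\sqrt{2k\ln(en/k)}$. The constant $\sqrt2$ is optimal. To see this, take $n/k$ orthogonal vectors of length $R$, each repeated $k$ times, and let the learner output the mean. This is a regularized convex learner with sensitivity $R$, and its width is $(1-o(1))R\sqrt{2\ln(n/k)}$ as $n/k\to\infty$.

Small width makes the validation set reliable for all subsets at once.

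**Theorem 2.** *For a regularized convex or iterative learner, let*

$$E=4KR\sqrt{\frac{\ln(n/k)}m}.$$

*For the stochastic version of an iterative learner, with any batch size, let instead*

$$E=27K\sqrt{T\sum_t\rho_t^2}\,\sqrt{\frac{\ln(en/k)}m}.$$

*Then, with probability at least $1-\delta$,*

$$\max_{|S|\ge k}|\hat U(S)-U(S)|\le E+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Moreover, if $\hat S$ maximizes $\hat U$ over a fixed family $\mathcal F$ of sets of size at least $k$, then $\mathbb E\,U(\hat S)\ge\max_{S\in\mathcal F}U(S)-E$.*

Thus the idealized DataSifter, which maximizes validation utility exactly, remains near-optimal with a small validation set. In the language of [1], its output dominates all $\binom nk$ subsets up to expected slack $E$.

Two questions remain about this bound. One is whether another heuristic does better. The other is whether it follows from stability, since swapping one of $k$ points moves a regularized convex learner's model by at most $2R/k$. Both answers are negative.

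**Theorem 3.** *Let $n\ge2k$, $KR\ge1$ and $c=10^{-3}$. In each case below there are a learner and a $K$-Lipschitz score such that every heuristic, for some $P$, has at least the stated expected regret.*

*(a) For a regularized convex learner with sensitivity $R$:*

$$c\min\Big\{1,\ \min(KR,\sqrt k)\sqrt{\ln(n/k)/m}\Big\}.$$

*(b) For a learner on size-$k$ sets whose model moves by at most $2R/k$ under one swap:*

$$c\min\Big\{1,\ \sqrt{k\ln(n/k)/m}\Big\}.$$

The union bound gives expected regret at most $\sqrt{k\ln(en/k)/(2m)}$ for every learner. Together with Theorem 2, this shows that (a) is the minimax regret up to a universal constant. Part (b) shows that stability alone gives no improvement over the union bound.

Our last result concerns extrapolation from a small portion of the data.

**Theorem 4.** *For every regularized convex learner, the algorithm of Section 3 has expected regret at most*

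$$KR\left[4\sqrt{\frac{\ln(1/\alpha)}m}+12\left(\frac{\ln(e/\alpha)}{\alpha^2s}\right)^{1/4}+\frac2{\sqrt k}\right].$$

*It trains at most $2^s$ models on at most $s$ points each, and $s$ weighted models on the full dataset. Only the former are evaluated on validation data.*

For fixed $\alpha$, $KR$ and $\varepsilon$, constant values of $m$ and $s$ therefore give regret $\varepsilon$ on every sufficiently large dataset.

## 5 Evaluation of the Bounds

We evaluate the bounds analytically and report no experiments.

### 5.1 Learners

Table 2 lists sensitivities for $G$-Lipschitz losses. For gradient descent, $D_t=2G\eta_t$. A gradient step on a $\beta$-smooth loss is $(1+\beta\eta_t)$-Lipschitz, and it is $1$-Lipschitz if the loss is also convex and $\eta_t\le2/\beta$ [8].

| Learner | $R$ |
|---|---|
| Regularized convex, possibly nonsmooth or constrained | $G/\lambda$ |
| Gradient descent, smooth convex, $\eta_t\le 2/\beta$ | $12G\sum_t\eta_t$ |
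| Gradient descent, smooth nonconvex | $\frac{12G}{\beta}\big(\prod_t(1+\beta\eta_t)-1\big)$ |

*Table 2: Sensitivities of common learners.*

For SGD on smooth convex losses with constant step $\eta\le2/\beta$, Theorem 2 gives $E=54KG\eta T\sqrt{\ln(en/k)/m}$.

### 5.2 Tasks

**I. Filtering Harmful Data.** Suppose an unknown set $C$ of at least $k$ points is clean. An adversary chooses the other losses, subject to the learner's assumptions and without seeing the validation set. Maximizing $\hat U$ over all sets of size at least $k$ gives expected utility at least $U(C)-E$, whatever the corruption.

**II. Data Summarization.** Consider a conditional random field with feature vectors of norm at most $1$ and regularizer $\lambda\|\theta\|^2/2$, scored by the probability of the correct output. Here $G=2$ and $K=1/2$, so the expected regret is at most $(4/\lambda)\sqrt{\ln(n/k)/m}$. This holds for any number of features and possible outputs.

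## 6 Limitations

**Scores and Sensitivity.** The Lipschitz assumption covers margin scores and predicted probabilities, but not raw accuracy. For nonconvex training, $R$ can grow exponentially in $\beta\sum_t\eta_t$, as the corresponding stability bounds do. Our results therefore explain how the validation size scales, but do not certify the particular sizes used in [1]. Our lower bound covers $k\le n/2$.

**Scalability.** Theorem 4 is proved only for regularized convex learners, and we do not claim that its exponent $1/4$ is optimal. Its learning phase enumerates subsets of the portion. We do not analyze the DeepSets model and greedy search used in [1].

## 7 Conclusion

For regularized convex learners and gradient methods, the models obtainable by data selection form a set whose width is controlled by the sensitivity and the selected fraction. This determines the validation size needed for selection, and it lets convex learners transfer a search on a small portion to the whole dataset. Extending the transfer to iterative learners and finding the optimal portion size remain open.

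## References

[1] T. Wang, Y. Zeng, M. Jin, R. Jia. A unified framework for task-driven data quality management. arXiv:2106.05484, 2021.

[2] A. M. Inane, M. Haghifam, G. K. Dziugaite, I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

[3] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

[4] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

[5] J. T. Wang, T. Yang, J. Zou, Y. Kwon, R. Jia. Rethinking Data Shapley for data selection tasks: Misleads and merits. *ICML*, 2024.

[6] F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

[7] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[8] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

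[9] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[10] S. Park, U. Şimşekli, M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. *NeurIPS*, 2022.

[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[13] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

[14] D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.

[15] S. M. Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*, 2023.

[16] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

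[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

## Appendix A. Proof of Theorem 1

The idea is to partition Gaussian space according to which model maximizes $\langle\xi,\theta\rangle$. Each data point then supplies a way to translate the parts without creating overlaps.

**Lemma 1.** *Suppose each $w\in\mathcal W_k$ is assigned vectors $x_w,b_w,a_{w,1},\dots,a_{w,n}$ in a Euclidean space, with*

$$x_w=b_w+\sum_iw_ia_{w,i},\qquad\|a_{w,i}\|\le R.$$

*Suppose also that the family $v_w=b_w$, and for each $i$ the family $v_w=a_{w,i}$, satisfies*

$$\langle v_w-v_{w'},\,x_w-x_{w'}\rangle\le0\quad\text{for all }w,w'.\tag{1}$$

*Then $\operatorname{width}\{x_w\}\le R\sqrt{2\ln(n/k)}$.*

*Proof.* By separability and monotone convergence, it suffices to treat finitely many $w$ with distinct $x_w$. Define

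$$C_w=\{y:\langle y,x_w\rangle>\langle y,x_{w'}\rangle\text{ for all }w'\ne w\}.$$

These sets partition the space up to a null set. Write $w(\xi)$ for the index with $\xi\in C_{w(\xi)}$.

Let $(v_w)$ satisfy (1), and let $t>0$. The translates $C_w-tv_w$ are pairwise disjoint. Indeed, suppose $y-tv_w=y'-tv_{w'}$ with $y\in C_w$, $y'\in C_{w'}$ and $w\neq w'$. Then

$$0<\langle y-y',x_w-x_{w'}\rangle=t\langle v_w-v_{w'},x_w-x_{w'}\rangle\le0,$$

a contradiction. With $\mu$ the standard Gaussian measure, a change of variables now gives

$$1\ge\sum_w\mu(C_w-tv_w)=\sum_w\int_{C_w}e^{t\langle y,v_w\rangle-t^2\|v_w\|^2/2}\,d\mu(y).$$

Consequently,

$$\mathbb E\,e^{t\langle\xi,v_{w(\xi)}\rangle}\le e^{t^2\max_w\|v_w\|^2/2}.\tag{2}$$

For $v=b$, Jensen's inequality and (2) give $\mathbb E\langle\xi,b_{w(\xi)}\rangle\le t\max_w\|b_w\|^2/2$. Letting $t\to0$ shows that this expectation is at most $0$. So the width is at most $\mathbb EX$, where $X=\sum_iw_i(\xi)\langle\xi,a_{w(\xi),i}\rangle$. By Jensen's inequality, the bound $w_i\le1/k$, and (2),

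$$e^{t\mathbb EX}\le\mathbb E\sum_iw_i(\xi)\,e^{t\langle\xi,a_{w(\xi),i}\rangle}\le\frac nk\,e^{t^2R^2/2}.$$

Thus $\mathbb EX\le\ln(n/k)/t+tR^2/2$. Taking the infimum over $t>0$ proves the lemma. ∎

*Proof of Theorem 1.* **Regularized convex learners.** By optimality of $\theta(w)$, there are $g_{w,i}\in\partial\ell_i(\theta(w))$ with

$$\nu_w:=-\sum_iw_ig_{w,i}\in\partial r(\theta(w)).\tag{3}$$

Take $x_w=\theta(w)$, $a_{w,i}=-g_{w,i}/\lambda$ and $b_w=\theta(w)-\nu_w/\lambda$. The decomposition in Lemma 1 holds, and $\|a_{w,i}\|\le G/\lambda$. Condition (1) holds for $a_{w,i}$ because $\ell_i$ is convex. It holds for $b_w$ because strong convexity gives $\langle\nu_w-\nu_{w'},x_w-x_{w'}\rangle\ge\lambda\|x_w-x_{w'}\|^2$.

**Iterative learners.** We apply the lemma to whole trajectories in $(\mathbb R^d)^T$. Put $Q=\sum_t\rho_t$ and $p_t=\prod_{t'>t}\Lambda_{t'}$. Let $c_t=\sqrt{\rho_t/Q}$ for $t<T$ and $c_T=1$. Let $q_t=2\sum_{t'\ge t}c_{t'}^2$, so that $q_t\le4$. Fix any $w^0\in\mathcal W_k$ and define

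$$x_w=\Big(c_tp_t\big[\theta_t(w)-\theta_t(w^0)\big]\Big)_{t=1}^T,\qquad
y_{w,i}=\Big(\frac{q_tp_t}{c_t}\big[\theta_t(w)-\Phi_{t,i}(\theta_{t-1}(w))\big]\Big)_{t=1}^T.$$

Set $a_{w,i}=x_w-y_{w,i}$ and $b_w=0$. The update rule gives $\sum_iw_iy_{w,i}=0$, so the decomposition holds.

To bound the norms, let $e_t=\|\theta_t(w)-\theta_t(w^0)\|$. Then $e_t\le\Lambda_te_{t-1}+D_t$, so $p_te_t\le Q$ and $\|x_w\|^2\le2Q^2$. Since $c_t^2\ge\rho_t/Q$ for every $t$,

$$\|y_{w,i}\|^2\le16\sum_t\rho_t^2/c_t^2\le16Q^2.$$

Hence $\|a_{w,i}\|\le(4+\sqrt2)Q\le R$.

To check (1), let $\Delta_t=p_t\|\theta_t(w)-\theta_t(w')\|$, so $\Delta_0=0$. Using $p_t\Lambda_t=p_{t-1}$ and summation by parts,

$$\begin{aligned}
\langle y_{w,i}-y_{w',i},x_w-x_{w'}\rangle
&\ge\sum_tq_t(\Delta_t^2-\Delta_{t-1}\Delta_t)
\ge\frac12\sum_tq_t(\Delta_t^2-\Delta_{t-1}^2)\\
&=\sum_tc_t^2\Delta_t^2=\|x_w-x_{w'}\|^2.
\end{aligned}$$

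This is (1) for $a_{w,i}$, so Lemma 1 applies. The last block of $x_w$ is $\theta(w)-\theta(w^0)$. Translation preserves width, and by Jensen's inequality a coordinate projection cannot increase it. ∎

## Appendix B. Proof of Theorem 2

We use three standard tools [11, 17]. Below, $\sigma_j$ are independent uniform signs and $\gamma_j$ are independent standard Gaussians.

- **Symmetrization.** For i.i.d. $z_j$ and a fixed bounded class of functions $h$, each of the two quantities $\mathbb E\sup_h\pm\big(\frac1m\sum_jh(z_j)-\mathbb Eh\big)$ is at most $\frac2m\mathbb E\sup_h\sum_j\sigma_jh(z_j)$. For fixed $z_j$,
$$\mathbb E\sup_h\sum_j\sigma_jh(z_j)\le\sqrt{\pi/2}\;\mathbb E\sup_h\sum_j\gamma_jh(z_j).$$
- **Sudakov–Fernique.** If separable centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Bounded differences.** If a function of $m$ independent variables changes by at most $1/m$ when one variable changes, it exceeds its mean by $t$ with probability at most $e^{-2mt^2}$.

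*Proof of Theorem 2.* We show that

$$\mathbb E\max_{|S|\ge k}\pm\big(\hat U(S)-U(S)\big)\le E\quad\text{for each sign.}\tag{4}$$

The probability bound then follows by bounded differences. For the last claim, let $S^*$ maximize $U$ over $\mathcal F$. Then $\mathbb E\,U(\hat S)\ge\mathbb E\,\hat U(\hat S)-E\ge\mathbb E\,\hat U(S^*)-E=U(S^*)-E$.

**Deterministic learners.** Fix the validation points and put $Y(\theta)=m^{-1/2}\sum_j\gamma_ju(\theta,z_j)$. Then $\mathbb E(Y(\theta)-Y(\theta'))^2\le K^2\|\theta-\theta'\|^2$. Let $\Theta=\{\theta(S):|S|\ge k\}$. Sudakov–Fernique and Theorem 1 give

$$\mathbb E\max_{\theta\in\Theta}Y(\theta)\le KR\sqrt{2\ln(n/k)}.\tag{5}$$

By symmetrization, the left side of (4) is at most $\sqrt{2\pi/m}$ times this bound. Since $2\sqrt\pi<4$, (4) follows.

**Stochastic learners.** Let $\theta^I$ be the output for the index sequence $I\in[n]^{BT}$. We keep $\theta(S)$ and $\Theta$ for the deterministic version. By symmetrization, it suffices to bound $\mathbb E\,Y(\theta^I)$, where $S$ is chosen as a function of $\gamma$ and then $I$ is uniform on $S^{BT}$.

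Fix $S$, and let $e_t$ be the distance between the stochastic and deterministic iterates at step $t$. The sampling noise at that step has conditional mean zero and second moment at most $D_t^2/B$. Hence $\mathbb Ee_t^2\le\Lambda_t^2\,\mathbb Ee_{t-1}^2+D_t^2/B$, and $\mathbb Ee_T^2\le\sum_t\rho_t^2/B$.

Let $\pi(I)$ be a point of $\Theta$ nearest to $\theta^I$. It depends only on $I$, and $\mathbb E\|\theta^I-\pi(I)\|^2\le\sum_t\rho_t^2/B$. Write

$$Y(\theta^I)=Y(\pi(I))+K\|\theta^I-\pi(I)\|\,\zeta_I,$$

where for each fixed sequence $\iota$ the variable $\zeta_\iota$ is centered Gaussian with variance at most $1$. Given $\gamma$, each sequence has probability at most $k^{-BT}$. Therefore

$$\mathbb E\,e^{\zeta_I^2/4}\le k^{-BT}\sum_\iota\mathbb E\,e^{\zeta_\iota^2/4}\le\sqrt2\,(n/k)^{BT},$$

and Jensen's inequality gives $\mathbb E\zeta_I^2\le4BT\ln(en/k)$. Put $Q'=\sqrt{T\sum_t\rho_t^2}\ge\sum_t\rho_t$. By (5) and Cauchy–Schwarz,

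$$\mathbb E\,Y(\theta^I)\le(6\sqrt2+2)KQ'\sqrt{\ln(en/k)}.$$

Since $\sqrt{2\pi}(6\sqrt2+2)<27$, (4) follows. ∎

## Appendix C. Proof of Theorem 3

Both parts construct many well-separated models and hide a small advantage at one of them.

**Lemma 2.** *Suppose size-$k$ subsets produce $M\ge2$ models $\theta_1,\dots,\theta_M$ at pairwise distance at least $2h/K$, where $0<h\le1$. Then there is a $K$-Lipschitz score such that every heuristic, for some $P$, has expected regret at least $\frac h{20}\min\{1,\sqrt{(\ln M)/m}\}$.*

*Proof.* For $z\in\{0,1\}^M$, let $u(\theta,z)=\max_jz_j\,(h-K\|\theta-\theta_j\|)_+$. This score is $K$-Lipschitz, and the open balls of radius $h/K$ around the $\theta_j$ are disjoint.

Put $\Delta=\sqrt{\min\{1,(\ln M)/m\}/8}$. Under $P_0$, the coordinates of $z$ are independent fair bits. Under $P_j$, coordinate $j$ instead has mean $1/2+\Delta$. Let $A_j$ be the event that the selected model lies in ball $j$. Under $P_j$, the regret is at least $h\Delta$ outside $A_j$.

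The likelihood ratio of $m$ samples from $P_j$ against $P_0$ has second moment $(1+4\Delta^2)^m\le M^{1/2}$. The events $A_j$ are disjoint, so two applications of Cauchy–Schwarz give

$$\frac1M\sum_j\Pr_{P_j}(A_j)\le\frac{M^{1/4}}M\sum_j\sqrt{\Pr_{P_0}(A_j)}\le M^{-1/4}\le2^{-1/4}.$$

Some $P_j$ therefore forces expected regret at least $(1-2^{-1/4})h\Delta$. Finally, $(1-2^{-1/4})/\sqrt8>1/20$. ∎

*Proof of Theorem 3.* Let $N=\lfloor n/k\rfloor\ge2$, so that $\ln N\ge\frac12\ln(n/k)$. For every $q\ge1$, there is a code in $[N]^q$ with at least $N^{q/6}$ words, hence at least two, and pairwise Hamming distance at least $q/4$. Indeed, by the Chernoff bound, the fraction of words at distance less than $q/4$ from a given word is at most $e^{-qH}$, where

$$H=\tfrac34\ln\tfrac{3N}4+\tfrac14\ln\tfrac N{4(N-1)}\ge\tfrac16\ln N.$$

For $N=2$ this holds because $H>0.13$, and for $N\ge3$ because $H\ge\frac34\ln N-0.57$. Choosing words greedily gives the code.

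**(a)** Put $\kappa=\min(KR,\sqrt k)$, $q=\lfloor\kappa^2\rfloor$ and $p=\lfloor k/q\rfloor\ge k/(2q)$. Take orthonormal vectors $e_{b,j}$ for $(b,j)\in[q]\times[N]$. The dataset $v_1,\dots,v_n$ consists of $p$ copies of each, padded with zero vectors. There are at least $k-qp$ zero vectors, since $n\ge kN$.

Let $\ell_i(\theta)=-R\langle v_i,\theta\rangle$ and $r(\theta)=\|\theta\|^2/2$. The sensitivity is $R$, and $\theta(S)$ is $R$ times the mean of the selected vectors. For a codeword $\omega$, select all copies of $e_{b,\omega_b}$ for every $b$, together with $k-qp$ zero vectors. Distinct codewords give models at distance at least

$$\frac{Rp}k\sqrt{\frac q2}\ge\frac R{\sqrt{8q}}\ge\frac1{3K}.$$

Apply Lemma 2 with $h=1/6$ and $\ln M\ge\kappa^2\ln(n/k)/24$.

**(b)** Take $q=k$, and identify $[k]\times[N]$ with part of $\mathcal D$. For each codeword $\omega$, let $S_\omega=\{(b,\omega_b):b\in[k]\}$. On size-$k$ sets, $\operatorname{dist}(S,S')=|S\setminus S'|/k$ is a metric in which these sets are at least $1/4$ apart. With orthonormal vectors $e_\omega$, define

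$$\theta(S)=R\sum_\omega\big(\tfrac18-\operatorname{dist}(S,S_\omega)\big)_+\,e_\omega.$$

At most one coordinate is nonzero. A swap thus changes at most two coordinates, each by at most $R/k$. The models $\theta(S_\omega)=Re_\omega/8$ are at pairwise distance at least $R/6\ge1/(6K)$. Apply Lemma 2 with $h=1/12$ and $\ln M\ge k\ln(n/k)/12$. ∎

## Appendix D. Proof of Theorem 4

We first record two consequences of (3), which is valid for all probability vectors. Since $\sum_i(w_i'-w_i)g_{w,i}$ is a subgradient of $f_{w'}$ at $\theta(w)$, strong convexity gives

$$\|\theta(w')-\theta(w)\|\le\frac1\lambda\Big\|\sum_i(w'_i-w_i)g_{w,i}\Big\|.\tag{6}$$

Also $\|\nu_w\|\le G$, so every model lies within distance $R$ of the minimizer of $r$. Any two models are therefore within $2R$ of each other.

*Proof of Theorem 4.* Put $\chi=(\ln(e/\alpha)/(\alpha^2s))^{1/4}$. The regret is always at most $2KR$, so we may assume $\chi\le1$. Let $V(\theta)=\mathbb E_zu(\theta,z)$, which is $K$-Lipschitz, and let $S^*$ be an optimal size-$k$ set.

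**Step 1: the portion yields a good model.** Let $g_i$ be the subgradients in (3) for $S^*$, and let $\bar g$ be their average over $S^*$. Put $I=\{j:i_j\in S^*\}$. Add or delete $\big||I|-k'\big|$ indices to obtain a set $J$ of size $k'$. By (6),

$$\|\theta_J-\theta(S^*)\|\le\frac1{\lambda k'}\Big(\Big\|\sum_{j\in I}(g_{i_j}-\bar g)\Big\|+2G\,\big||I|-k'\big|\Big).$$

The vectors $\mathbf 1[i_j\in S^*](g_{i_j}-\bar g)$ are independent and centered, with second moment at most $\alpha G^2$. Also $\mathbb E\big||I|-k'\big|\le\sqrt{\alpha s}+1$. Hence

$$\mathbb E\|\theta_J-\theta(S^*)\|\le\frac{R(3\sqrt{\alpha s}+2)}{k'}\le\frac{5R}{\sqrt{\alpha s}}\le5R\chi.$$

Conditionally on the portion, apply Theorem 2 to its size-$k'$ subsets. Since $s/k'\le1/\alpha$,

$$\mathbb E\,V(\hat\theta)\ge U(S^*)-5KR\chi-4KR\sqrt{\ln(1/\alpha)/m}.\tag{7}$$

**Step 2: the full dataset can reproduce this model.** Let $\Theta_{\mathcal D}=\{\theta(w):w\in\mathcal W_k\}$, which is compact by (6). The function $f_w(\hat\theta)-f_w(\theta)$ is affine in $w$, and concave and upper semicontinuous in $\theta$. By the minimax theorem, it has a saddle point $(w^\circ,\theta^\circ)$ on the compact convex set $\mathcal W_k\times\operatorname{conv}\Theta_{\mathcal D}$. Then $\theta^\circ=\theta(w^\circ)\in\Theta_{\mathcal D}$. Writing $\phi_i=\ell_i(\hat\theta)-\ell_i(\theta^\circ)$, we have

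$$\min\Gamma=\min_{w\in\mathcal W_k}\sum_iw_i\phi_i+r(\hat\theta)-r(\theta^\circ).$$

Let $\tau$ be the $k$-th smallest $\phi_i$, so $|\tau|\le2GR$. The minimum over $w$ is the average of the $k$ smallest $\phi_i$, which equals $\tau-\frac1k\sum_i(\tau-\phi_i)_+$.

Now $\hat\theta=\theta_J$ for some $J$ of size $k'\ge\alpha s$. Its optimality on $J$ gives

$$r(\hat\theta)-r(\theta^\circ)\le-\frac1{k'}\sum_{j\in J}\phi_{i_j}\le-\tau+\frac1{\alpha s}\sum_{j=1}^s(\tau-\phi_{i_j})_+.$$

Combining these relations,

$$\alpha\min\Gamma\le\sup_\psi\Big[\frac1s\sum_{j=1}^s\psi(i_j)-\frac1n\sum_{i=1}^n\psi(i)\Big].\tag{8}$$

Here $\psi$ ranges over the functions $\psi(i)=(\tau-\ell_i(\theta)+\ell_i(\theta'))_+$ with $|\tau|\le2GR$, $\theta\in\{\theta_J\}_J$ and $\theta'\in\Theta_{\mathcal D}$.

This class depends on the portion, so we enlarge it before symmetrizing. Draw an independent portion $i'_1,\dots,i'_s$, and let $\Theta^+$ be the set of models trained on any $k'$ of the $2s$ drawn points. By Jensen's inequality, the expectation of (8) is at most

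$$\mathbb E\sup_\psi\frac1s\sum_j\big(\psi(i_j)-\psi(i'_j)\big),$$

where $\theta$ now ranges over $\Theta^+$. Exchanging $i_j$ and $i'_j$ leaves $\Theta^+$ unchanged, so we may insert independent signs $\sigma_j$. Splitting the sum and passing to Gaussians as in Appendix B, we obtain the upper bound

$$\frac{\sqrt{2\pi}}s\,\mathbb E\sup_\psi\sum_j\gamma_j\psi(i_j).$$

Fix the $2s$ points. Each $\psi(i)$ is $1$-Lipschitz in $\tau$ and $G$-Lipschitz in each of $\theta,\theta'$. So the increments of this Gaussian process are dominated by those of

$$\sqrt{3s}\,\big(\gamma_0\tau+G\langle\xi,\theta\rangle+G\langle\xi',\theta'\rangle\big),$$

with independent standard Gaussian $\gamma_0,\xi,\xi'$. By Theorem 1, both $\Theta^+$ and $\Theta_{\mathcal D}$ have width at most $R\sqrt{2\ln(e/\alpha)}$. Sudakov–Fernique therefore gives

$$\mathbb E\min\Gamma\le\sqrt{6\pi}\,\big(2\sqrt{2/\pi}+2\sqrt2\big)GR\chi^2\le20GR\chi^2.$$

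**Step 3: mirror descent finds such weights.** We use the following form of [18, Theorem 4.2]. Suppose a convex function on a compact convex set has subgradients of dual norm at most $L$, and the mirror map is $1$-strongly convex with range at most $A$ on that set. Then $s$ steps from the mirror map's minimizer, with step size $\sqrt{2A/s}/L$, give an average iterate with error at most $L\sqrt{2A/s}$.

The vector $(\ell_i(\hat\theta)-\ell_i(\theta(w)))_i$ is a subgradient of $\Gamma$ at $w$, with sup norm at most $2GR$. Negative entropy is $1$-strongly convex for the $\ell_1$ norm, and its range on $\mathcal W_k$ is $\ln(1/\alpha)$. The optimization error is thus at most $3GR\chi^2$, so $\mathbb E\,\Gamma(\bar w)\le23GR\chi^2$. Strong convexity gives $\Gamma(\bar w)\ge\frac\lambda2\|\theta(\bar w)-\hat\theta\|^2$. Hence

$$\mathbb E\|\theta(\bar w)-\hat\theta\|\le\sqrt{46}\,R\chi\le7R\chi.\tag{9}$$

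**Step 4: rounding moves the model little.** Condition on $\bar w$, and write $x=k\bar w$ and $g_i=g_{\bar w,i}$. Pivotal rounding is a martingale from $x$ to the indicator $X$ of the output $S$. Its expected squared increments sum to

$$\mathbb E\|X-x\|^2=\sum_ix_i(1-x_i)\le k.$$

A move that changes two coordinates by $\pm t$ has squared length $2t^2$. It changes $\sum_ix_ig_i$ by a vector of squared length at most $4G^2t^2$. By orthogonality of martingale increments, $\mathbb E\|\sum_i(X_i-x_i)g_i\|^2\le2G^2k$. Then (6) gives

$$\mathbb E\|\theta(S)-\theta(\bar w)\|\le R\sqrt{2/k}.\tag{10}$$

Since $V$ is $K$-Lipschitz and $U(S)=V(\theta(S))$, combining (7), (9) and (10) proves the theorem. ∎
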